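\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\ya}{\mathbf{y}_\alpha}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Qa}{Q_\alpha}
\newcommand{\Qn}{Q_{(n)}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\ws}{\widetilde{\sigma}}

\begin{document}

\title{A short proof of a Marchenko--Pastur type theorem\\
for vectors which are isotropic on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n\times n$ random matrices
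$$
\Ln=\sum_{\al=1}^m\xi_\al\ya\ya^T,
$$
where $(\xi_\al)_\al$ are iid real weights, independent of the vectors, and $(\ya)_\al$ are independent normalized vectors with concentrated quadratic forms. The matrices $\E\ya\ya^T$ may differ, but they have norms $O(1/n)$ and their average is close to $I_n/n$. Dembczak-Ko\l{}odziejczyk and Lytova proved that if the rescaled laws of the weights converge and obey moment bounds, then the empirical spectral distributions of $\Ln$ converge in probability to a law of Marchenko--Pastur type. We give a short proof of their theorem. We prescribe the value $w$ of the limiting Stieltjes transform, compute the corresponding spectral parameter explicitly, and show by one trace-norm inequality that the mean resolvent at this point is close to $wI_n$. Existence and uniqueness for the limiting equation follow from the same estimate. Of the moment bounds, only $\frac mn\E\xi_\al^2=O(1)$ is needed. A few more lines show that it suffices for the matrices $\E\ya\ya^T$ to have norms $o(1)$, provided that their average has norm $O(1/n)$.
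\end{abstract}

\section{Introduction}
\label{s:intro}

In \cite{DL}, Dembczak-Ko\l{}odziejczyk and Lytova found the limiting spectral distribution of the matrices
\begin{equation}\label{L}
\Ln=\sum_{\al=1}^m\xi_\al\ya\ya^T,\qquad m=m(n),
\end{equation}
built from random weights $\xi_\al\in\R$ and independent vectors $\ya\in\R^n$ whose second moment matrices $\Qa:=\E\ya\ya^T$ depend on $\al$. Their motivation came from the sparse block matrices of \cite{CKMZ,PC}, which model vibrations of amorphous solids. The weights may take both signs and $m/n$ need not be bounded, so the possible limits include both the Marchenko--Pastur and the semicircle laws. The purpose of this note is to give a simpler proof of the main result of \cite{DL}.

For a real symmetric $n\times n$ matrix $H$ with eigenvalues $(\lambda_i)_i$, we write $N_H=n^{-1}\sum_i\delta_{\lambda_i}$ for its empirical spectral distribution. The Stieltjes transform of $N_H$ is
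$$
\int\frac{N_H(d\lambda)}{\lambda-z}=\frac1n\Tr(H-zI_n)^{-1},\qquad z\in\C_+:=\{z:\Im z>0\}.
$$

The model (\ref{L}) goes back to Marchenko and Pastur \cite{MP}. For identically distributed vectors with concentrated quadratic forms it was treated in \cite{BZ,PP}, and Yaskov \cite{Y} gave a short proof for iid isotropic vectors and unit weights. Sample covariance matrices whose columns have different covariances were studied, among others, in \cite{Yin,MWY,Lou}, where the spectrum is described by systems of fixed-point equations. The new difficulty in the case of different $\Qa$ is that the equation for the trace of the resolvent $G$ is not closed: it involves all the quantities $\Tr\Qa G$. The proof in \cite{DL}, which builds on \cite{PP}, first establishes the unique solvability of the limiting equation and bounds the variances. It then derives an approximate equation for $n^{-1}\E\Tr G$ and $m$ further equations for $\E\Tr\Qa G$, and finally compares these equations with each other.

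We work under the following assumptions. Here $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ denote the operator, Hilbert--Schmidt and trace norms, and $|\cdot|$ denotes the Euclidean norm.
\medskip

\noindent{\bf Assumption 1.} {\it For each $n$ the vectors $\ya\in\R^n$, $\al\le m$, are independent, and}
\begin{equation}\label{A1}
\sup_\al\sup_{\|D\|_{op}\le1}\V(\ya^TD\ya)=o(1),\qquad n\to\infty.
\end{equation}

This is equivalent to Assumption 1 of \cite{DL}, which is stated for each sequence $(D_n)_n$, since one can choose $D_n$ to nearly attain the supremum. Separating real and imaginary parts, we may allow $D$ to be complex.
\medskip

\noindent{\bf Assumption 2.} {\it For each $n$ the weights $\xi_\al$, $\al\le m$, are iid copies of a real random variable $\xi$ with law $\sigma_n$, and are independent of the vectors. There is a constant $M$ such that $\frac mn\E\xi^2\le M$, and for every $w\in\C_+$ there is a finite limit}
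\begin{equation}\label{A2}
R(w):=\lim_{n\to\infty}R_n(w),\qquad R_n(w):=\frac mn\,\E\frac{\xi}{1+\xi w}.
\end{equation}

\begin{remark}\label{r:A2}
Assumption 2 of \cite{DL} requires that $\frac mn\E|\xi|^p$ be bounded for $p=2,3,4$, and that the signed measures $d\ws_n(\xi)=\frac mn\xi\,d\sigma_n(\xi)$ converge weakly to a signed measure $\ws$. The function $\xi\mapsto(1+\xi w)^{-1}$ is bounded and continuous on $\R$, so this implies our assumption, with
\begin{equation}\label{Rs}
R(w)=\int\frac{d\ws(\xi)}{1+\xi w}.
\end{equation}
Convergence on compactly supported test functions would also suffice, because $|\ws_n|(\{|\xi|>t\})\le M/t$.
\end{remark}

Our main goal is to prove the following statement.

\begin{theorem}\label{t:1}
Let $\Ln$ be given by (\ref{L}), and let Assumptions 1 and 2 hold. Suppose that for some constant $K$
\begin{equation}\label{Qop}
\sup_\al\|\Qa\|_{op}\le K/n,
\end{equation}
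and that, as $n\to\infty$,
\begin{equation}\label{Q}
\sup_\al|\Tr\Qa-1|=o(1),\qquad
\Qn:=\frac1m\sum_\al\Qa=\frac1nI_n+B_n,\quad\|B_n\|_{HS}=o(n^{-1/2}).
\end{equation}
Then $N_{\Ln}$ converges weakly in probability to a non-random probability measure $N$. Its Stieltjes transform $f$ is the only analytic function $\C_+\to\C_+$ satisfying
\begin{equation}\label{eq}
zf(z)=-1+f(z)R(f(z)).
\end{equation}
\end{theorem}

\begin{remark}
With $R$ given by (\ref{Rs}), equation (\ref{eq}) is equation (1.11) of \cite{DL}. The zero function does not solve it, and the Stieltjes transform of any non-zero non-negative measure maps $\C_+$ into $\C_+$. Hence Theorem \ref{t:1} contains the whole of \cite[Theorem 1.2]{DL}, including the uniqueness statement.
\end{remark}

\noindent{\bf Examples.} 1. If $\xi\in\{0,b\}$ with $b>0$ fixed and $\frac mn\E\xi\to c$, then $R(w)=c/(1+bw)$, and (\ref{eq}) is the Marchenko--Pastur equation $bzf^2+(z+b-c)f+1=0$.

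2. If $m/n\to\infty$ and $\xi=\pm\sqrt{n/m}$ with equal probabilities, then $R_n(w)=-w/(1-w^2n/m)\to-w$, and $N$ is the semicircle law. In this example from \cite{DL} the limit of $\ws_n$ is a generalized function and not a measure. Condition (\ref{A2}) covers it directly.
\medskip

The idea of the proof is to solve (\ref{eq}) for $z$, which is trivial, instead of solving it for $f$. We fix a suitable small $w\in\C_+$, take the resolvent at the point $z=-1/w+R(w)$, and prove that $\delta_n=n^{-1}\|\E G-wI_n\|_1$ satisfies
$$
\delta_n\le\tfrac12\delta_n+o(1).
$$
The trace norm controls all the quantities $\E\Tr\Qa G$ at once, so no system of equations appears. Since $w$ is given in advance, existence and uniqueness for (\ref{eq}) need not be proved first, and they come out as consequences. We also never divide by an expression containing a random quadratic form, so the second moment of the weights is enough.

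The ingredients are known. The explicit inverse of $f$ was used in \cite{MP,SC} to study the support of the limit. Up to the sign of its argument, $R$ is Voiculescu's $R$-transform of $N$, and parametrizing resolvents by the value of the transform is familiar in free probability from the work of Haagerup \cite{H} and Lehner \cite{Le}. Matrix identities comparing $G$ with a simpler resolvent appear in \cite{SB,PP}, and bounds uniform over test matrices of bounded norm appear, for instance, in \cite{Lou}. Removing one summand, bounding the variance, and absorbing an error term when $\Im z$ is large are all used in \cite{DL}. Our contribution is the way these tools are combined.

Condition (\ref{Qop}) fails for the block Laplacians of \cite{CKMZ,PC}, which are therefore handled in \cite{DL} by a separate argument based on their sparsity. In our proof this condition is easily relaxed.

\begin{theorem}\label{t:2}
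Theorem \ref{t:1} remains true if (\ref{Qop}) is replaced with
$$
\sup_\al\|\Qa\|_{op}=o(1)\quad\text{and}\quad\|\Qn\|_{op}\le K/n.
$$
\end{theorem}

As a special case we recover \cite[Theorem 1.4]{DL}, without the uniform bound on the norms of the vectors. Below $(e_k)_k$ is the standard basis of $\R^r$.

\begin{corollary}\label{c:L}
Let $\xi_{k\ell}\in\{0,1\}$ and $\vv^{k\ell}\in\R^d$, $1\le k<\ell\le r$, be mutually independent. Suppose that $\E\xi_{k\ell}=p_r$, that $\E\vv^{k\ell}\vv^{k\ell\,T}=d^{-1}I_d$, and that the vectors $\vv^{k\ell}$ satisfy Assumption 1. If $r,d\to\infty$ and $rp_r/d\to c\in[0,\infty)$, then the empirical spectral distributions of
$$
\mathcal L_{rd}=\sum_{k<\ell}\xi_{k\ell}Y^{k\ell}Y^{k\ell\,T},\qquad Y^{k\ell}=(e_k-e_\ell)\otimes\vv^{k\ell},
$$
converge weakly in probability to the Marchenko--Pastur law whose Stieltjes transform solves $2zf^2+(z+2-c)f+1=0$.
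\end{corollary}

Section \ref{s:t1} contains the complete proof of Theorem \ref{t:1}. Theorem \ref{t:2} and Corollary \ref{c:L} are proved in Section \ref{s:t2}. We do not consider the adjacency matrices which are also studied in \cite{DL}.

\section{Proof of Theorem \ref{t:1}}
\label{s:t1}

Apart from elementary analysis we use two standard facts. The first is the Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $F$ and $F_1,\dots,F_m$ are square integrable functions of independent variables $X_1,\dots,X_m$, and $F_\al$ does not depend on $X_\al$, then $\V F\le\sum_\al\E|F-F_\al|^2$. The second is the continuity theorem \cite[Theorem 2.4.4]{AGZ}: random probability measures converge weakly in probability to a non-random probability measure $N$ if their Stieltjes transforms converge in probability to that of $N$ at every point of $\C_+$. We also use the bounds $|\Tr X|\le\|X\|_1\le\sqrt n\|X\|_{HS}$ and $\|DX\|_1,\|XD\|_1\le\|D\|_{op}\|X\|_1$.

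Lemma \ref{l:var} below is the usual variance bound, Lemma \ref{l:mean} is the main estimate, and the theorem then follows by analytic continuation. All $o(1)$ terms are uniform in $\al$. Since $\E|\ya|^4=(\Tr\Qa)^2+\V|\ya|^2=1+o(1)$, we may assume that $\E|\ya|^4\le4$.

For $\eta=\Im z>0$ put
$$
G=G(z)=(\Ln-zI_n)^{-1},\qquad G^\al=(\Ln-\xi_\al\ya\ya^T-zI_n)^{-1}.
$$
Both matrices have operator norm at most $1/\eta$, and $G^\al$, $\xi_\al$, $\ya$ are independent. The resolvent identity reads
\begin{equation}\label{res}
G^\al-G=\xi_\al G\ya\ya^TG^\al.
\end{equation}

\begin{lemma}[Variance bound]\label{l:var}
For every deterministic matrix $D$,
$$
\V\Tr DG\le4Mn\|D\|_{op}^2/\eta^4.
$$
\end{lemma}

\begin{proof}
By (\ref{res}) we have $\|G^\al-G\|_1\le|\xi_\al||\ya|^2/\eta^2$, so that
\begin{equation}\label{sum}
\sum_\al\E\|G^\al-G\|_1^2\le4Mn/\eta^4.
\end{equation}
Now apply the Efron--Stein inequality with $X_\al=(\xi_\al,\ya)$ and $F_\al=\Tr DG^\al$.
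\end{proof}

Next we choose the range of $w$. For $w\in\C_+$ and $\xi\in\R$,
\begin{equation}\label{den}
\Big|\frac w{1+\xi w}\Big|=\frac1{|\xi+1/w|}\le\frac1{\Im(-1/w)}.
\end{equation}
Since $\xi/(1+\xi w)=\xi-\xi^2w/(1+\xi w)$, this gives
$$
|R_n(w)-R_n(i)|\le M+M/\Im(-1/w).
$$
Thus the analytic functions $R_n$ are locally uniformly bounded in $\C_+$, and their limit $R$ is analytic. Put
$$
T=1+|R(i)|+2M+4KM,\qquad\Omega=\{w\in\C_+:\Im(-1/w)>T\},\qquad Z(w)=-\frac1w+R(w).
$$
On the disc $\Omega$ we have $|R|\le|R(i)|+2M$, and hence $\Im Z\ge1$.

\begin{lemma}[The mean resolvent]\label{l:mean}
Fix $w\in\Omega$ and let $z=Z(w)$. Then
$$
\delta_n:=n^{-1}\|\E G(z)-wI_n\|_1\to0,\qquad n\to\infty.
$$
\end{lemma}

\begin{proof}
Here $\|G\|_{op},\|G^\al\|_{op}\le1$. Since $G^\al-G$ has rank at most one, also $\|G^\al-G\|_1\le2$. Set
$$
a_\al=\ya^TG^\al\ya,\qquad\varepsilon_n=\frac1m\sum_\al\big(\E|a_\al-w|^2\big)^{1/2}.
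$$
We bound $\varepsilon_n$ in terms of $\delta_n$, and then $\delta_n$ in terms of $\varepsilon_n$. First write
\begin{equation}\label{split}
\begin{split}
a_\al-w={}&(a_\al-\Tr\Qa G^\al)+\Tr\Qa(G^\al-G)+w(\Tr\Qa-1)\\
&+\Tr\Qa(G-\E G)+\Tr\Qa(\E G-wI_n).
\end{split}
\end{equation}
The first term is $o(1)$ in $L^2$ by (\ref{A1}), applied conditionally on $G^\al$. The second is bounded by $2\|\Qa\|_{op}=o(1)$, and the third is $o(1)$ by (\ref{Q}). By (\ref{Qop}) and Lemma \ref{l:var}, the fourth is $O(n^{-1/2})$ in $L^2$. By (\ref{Qop}), the fifth is bounded by $K\delta_n$. Hence
\begin{equation}\label{one}
\varepsilon_n\le K\delta_n+o(1).
\end{equation}

For the second bound put $t_\al=w\xi_\al/(1+\xi_\al w)$. Then $\E t_\al=\frac nmwR_n(w)$, and $|t_\al|\le|\xi_\al|/T$ by (\ref{den}). Applying (\ref{res}) to $\ya$ we get $G^\al\ya=(1+\xi_\al a_\al)G\ya$, and therefore
$$
w\xi_\al G\ya=t_\al G^\al\ya+t_\al\xi_\al(w-a_\al)G\ya.
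$$
Multiply this by $\ya^T$ on the right and sum over $\al$. By the choice of $z$, the left-hand side becomes
$$
wG\Ln=w(I_n+zG)=wI_n-G+wR(w)G.
$$
Taking expectations and using the independence of $t_\al$, $G^\al$ and $\ya$, we obtain
\begin{equation}\label{main}
\begin{split}
\frac1n(wI_n-\E G)={}&w\,\E\Big[\frac{R_n(w)}m\sum_\al G^\al\Qa-\frac{R(w)}nG\Big]\\
&+\frac1n\sum_\al\E\big[t_\al\xi_\al(w-a_\al)G\ya\ya^T\big].
\end{split}
\end{equation}
The first term on the right is $o(1)$ in trace norm, because $R_n(w)\to R(w)$, $\|G/n\|_1\le1$, and
\begin{align*}
\Big\|\frac1m\sum_\al G^\al\Qa-\frac1nG\Big\|_1
&=\Big\|\frac1m\sum_\al(G^\al-G)\Qa+GB_n\Big\|_1\\
&\le2\sup_\al\|\Qa\|_{op}+\sqrt n\|B_n\|_{HS}=o(1).
\end{align*}
Since $\xi_\al$ is independent of $(a_\al,\ya)$, the trace norm of the second term is at most
$$
\frac{\E\xi^2}{nT}\sum_\al\E\big(|w-a_\al|\,|\ya|^2\big)\le\frac{2M}T\varepsilon_n,
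$$
where we used the Cauchy--Schwarz inequality. Together with (\ref{one}) and $T\ge4KM$, this gives
$$
\delta_n\le\frac{2M}T\varepsilon_n+o(1)\le\frac12\delta_n+o(1),
$$
so $\delta_n\to0$.
\end{proof}

We now finish the proof of the theorem. Let $N$ be any vague limit point of the probability measures $\E N_{\Ln}$, and let $f$ be its Stieltjes transform. Along the corresponding subsequence $n^{-1}\E\Tr G(z)\to f(z)$ for all $z\in\C_+$, so Lemma \ref{l:mean} gives
\begin{equation}\label{inv}
f(Z(w))=w,\qquad w\in\Omega.
\end{equation}
All the assertions follow from this identity.

{\it Total mass.} Take $w=is$ with $s\downarrow0$. Then $z=Z(w)=i/s+O(1)$, and by dominated convergence
$$
N(\R)=\lim(-zf(z))=\lim(1-wR(w))=1.
$$

{\it Convergence.} The function $Z$ is analytic and non-constant, so $Z(\Omega)$ is an open subset of $\C_+$. Hence (\ref{inv}) determines $f$, and all limit points $N$ coincide. By Helly's selection theorem, $n^{-1}\E\Tr G(z)\to f(z)$ along the whole sequence. By Lemma \ref{l:var} with $D=I_n/n$, we get $n^{-1}\Tr G(z)\to f(z)$ in probability for every $z\in\C_+$. The continuity theorem shows that $N_{\Ln}\to N$ weakly in probability.

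{\it The equation.} By (\ref{inv}), equation (\ref{eq}) holds on the open set $Z(\Omega)$. Since $f$ maps $\C_+$ into $\C_+$, both sides are analytic in $\C_+$, and so it holds throughout $\C_+$.

{\it Uniqueness.} Let $g:\C_+\to\C_+$ be an analytic solution of (\ref{eq}), let $\Im z>T$, and put $w=g(z)$. The equation says that $z=Z(w)$. Since
$$
\Im\frac{\xi}{1+\xi w}=-\frac{\xi^2\,\Im w}{|1+\xi w|^2}\le0,
$$
we have $\Im R(w)\le0$, and hence $\Im(-1/w)\ge\Im z>T$. Thus $w\in\Omega$, and (\ref{inv}) gives $f(z)=w=g(z)$. By analyticity $g=f$. Theorem \ref{t:1} is proved. \qed

\section{Proofs of Theorem \ref{t:2} and Corollary \ref{c:L}}
\label{s:t2}

\begin{proof}[Proof of Theorem \ref{t:2}]
Put $q_n=\sup_\al\|\Qa\|_{op}$. In Section \ref{s:t1} the full strength of (\ref{Qop}) was used only for the last two terms of (\ref{split}); elsewhere $q_n=o(1)$ was enough. To get (\ref{one}) it suffices to bound these two terms on average over $\al$.

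For every complex matrix $X$,
\begin{equation}\label{av}
\frac1m\sum_\al|\Tr\Qa X|\le\|\Qn\|_{op}\|X\|_1\le\frac Kn\|X\|_1.
\end{equation}
Indeed, by the singular value decomposition it is enough to consider $X=uv^*$ with unit vectors $u,v$, and then we average the inequality $|v^*\Qa u|\le\frac12(u^*\Qa u+v^*\Qa v)$.

By (\ref{av}), the average modulus of the fifth term of (\ref{split}) is at most $K\delta_n$. For the fourth term we combine the Efron--Stein inequality with the bound $|\Tr\Qa X|\le q_n\|X\|_1$, (\ref{av}) and (\ref{sum}):
\begin{align*}
\frac1m\sum_\al\V\Tr\Qa G
&\le\sum_\beta\E\,\frac1m\sum_\al|\Tr\Qa(G^\beta-G)|^2\\
&\le\frac{Kq_n}n\sum_\beta\E\|G^\beta-G\|_1^2\le4KMq_n.
\end{align*}
So the average of its $L^2$ norms is at most $(4KMq_n)^{1/2}=o(1)$. This proves (\ref{one}), and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:L}]
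The matrix $\mathcal L_{rd}$ has the form (\ref{L}) with $n=rd$, $m=r(r-1)/2$, weights $2\xi_{k\ell}$ and vectors $Y^{k\ell}/\sqrt2$. These vectors are images of $\vv^{k\ell}$ under linear isometries. Hence they satisfy Assumption 1, and their second moment matrices have trace $1$ and norm $1/d=o(1)$.

We have $\sum_{k<\ell}(e_k-e_\ell)(e_k-e_\ell)^T=rP$, where $P$ is the orthogonal projection of $\R^r$ onto the complement of $(1,\dots,1)$. Therefore
$$
\Qn=\frac{P\otimes I_d}{(r-1)d},\qquad\|\Qn\|_{op}\le\frac2n,\qquad\|B_n\|_{HS}^2=\frac1{(r-1)n}=o(n^{-1}).
$$
Finally, $\frac mn\E(2\xi_{k\ell})^2\to2c$, and Assumption 2 holds with $R(w)=c/(1+2w)$. It remains to apply Theorem \ref{t:2} and Example 1 with $b=2$.
\end{proof}

\end{document}
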